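# Sharp Width Thresholds for Universal Approximation in Dropout Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a dropconnect network must be to remain a universal approximator when the probability $\beta$ of keeping an edge tends to zero. With $d$ inputs and $L$ hidden layers, the property holds if and only if the width grows faster than $\beta^{-\gamma}$, where
$$\gamma=1+\frac{m}{(L-1)m+1}.$$
The integer $m$ depends on the activation function and the domain. On $[-1,1]^d$, with $L\ge2$, it equals $d$ for the logistic function, $2d-1$ for ReLU, and $2d$ for tanh. No activation does better than the logistic function. In particular, logistic and tanh networks have different thresholds, although they represent the same functions without dropout.

The lower bounds allow arbitrary weights. They rest on a comparison between each informative realization of a neuron and a more probable one in which some input paths have been cut. The matching constructions are explicit. For $L\ge2$, they also approximate any prescribed function when the filters are replaced by their expectations.

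## 1. Introduction

### 1.1 Universal approximation under heavy dropout

Manita, Peletier, Portegies, Sanders and Senen-Cerda (2022) proved that neural networks keep the universal approximation property when their edges are dropped at random. They treat both the random network and the deterministic one obtained by replacing each filter by its expectation. The probability $\beta$ of keeping an edge is fixed before the network is enlarged, and they note that their coefficients blow up as the dropout rate approaches one. How small may $\beta$ be, relative to the width, before universal approximation is lost?

Their two constructions use independent copies of a base network and trees of copies, respectively. In both, a first-layer neuron lies on boundedly many input–output paths. With $L$ hidden layers such a path survives with probability $\beta^{L+1}$, so both constructions need width at least of order $\beta^{-(L+1)}$.

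We find the optimal order. It improves with depth, and it depends on features of the activation function that deterministic approximation theory does not see.

### 1.2 Approximation by sparse random networks

Fix $d,L\ge1$ and a cube $X=[a,1]^d$ with $-1\le a<1$. Write $\|\cdot\|$ for the supremum norm on $X$, and $t^+=\max\{t,0\}$.

We consider networks with $L$ hidden layers of width at most $n$ and an affine output. Each edge is kept independently with probability $\beta$. We denote the random output by $\Psi$, and the output under expectation-replacement by $\overline\Psi$.

A sequence of pairs $(n,\beta)$ with $\beta\to0$ is *universal* if, for every $\zeta\in C(X)$ and $\varepsilon>0$, all but finitely many of the pairs admit a network with
$$\mathbb P\bigl[\|\Psi-\zeta\|>\varepsilon\bigr]<\varepsilon. \tag{1}$$

### 1.3 Main results 1: The threshold

Let $\gamma(m)=1+m/((L-1)m+1)$, and choose $m$ from the following table. The logistic function is $1/(1+e^{-t})$.

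| Activation | $m$ |
|---|---|
| logistic, $L\ge2$ | $d$ |
| ReLU; logistic, $L=1$ | $2d-1-\lfloor a^+d\rfloor$ |
| tanh, $a\ge0$ | $2d-1$ |
| tanh, $a<0$ | $2d$ |

**Theorem 1.** *In each case of the table, a sequence $(n,\beta)$ with $\beta\to0$ is universal if and only if $n\beta^{\gamma(m)}\to\infty$.*

For example, take $d=L=2$, $X=[-1,1]^2$ and $\beta=n^{-\alpha}$ with $\alpha>0$. Universal approximation holds exactly when $\alpha<3/5$ for the logistic function, $\alpha<4/7$ for ReLU, and $\alpha<5/9$ for tanh.

With one hidden layer, the critical width on $[-1,1]^d$ is $\beta^{-2d}$ for ReLU and $\beta^{-2d-1}$ for tanh. For ReLU, moving the cube away from the origin lowers $m$ through every integer from $2d-1$ to $d$.

### 1.4 Main results 2: Both modes and general activations

Theorem 1 follows from the next two statements and Markov's inequality.

**Theorem 2.** *Let the activation $\sigma$ and the integer $m$ be as in the table. For all $\zeta,\xi\in C(X)$ and $\varepsilon>0$ there is a $K$ such that, for all sufficiently small $\beta$, some network of width at most $K\beta^{-\gamma(m)}$ satisfies*
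$$\mathbb E\bigl[\|\Psi-\zeta\|^2\bigr]^{1/2}<\varepsilon\qquad\text{and, if }L\ge2,\qquad\|\overline\Psi-\xi\|<\varepsilon .$$
*The first inequality can also be achieved, with $m=2d$, for every continuous nonpolynomial $\sigma$ of at most linear growth that has a zero at which its derivative exists and is nonzero.*

**Theorem 3.** *Let $\sigma$ and $m$ be as in the table, or let $\sigma$ be arbitrary and $m=d$. There are $c,\varepsilon_0>0$, depending only on $d,L,a$, with the following property. Let $0<\varepsilon<\varepsilon_0$, and suppose that along a sequence $\beta\to0$ there are networks of width at most $K\beta^{-\gamma(m)}$ satisfying (1) for*
$$\zeta_*(x)=(x_1\cdots x_d)^2 .$$
*Then $K^{(L-1)m+1}\ge c/\varepsilon$.*

A single polynomial thus witnesses all the lower bounds. For every activation in the last sentence of Theorem 2, the critical exponent lies between $\gamma(d)$ and $\gamma(2d)$.

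### 1.5 Connectivity *vs.* noise

The following heuristic explains the table. Put
$$D=n\beta,\qquad \rho=\beta D^{L-1}.$$
About $D$ neurons of the last hidden layer keep their edge to the output. Each is reached by a given input with probability about $\rho$. Only the $D\rho^d$ neurons reached by all inputs can create an interaction between all coordinates. Each of them must therefore carry a weight of order $1/(D\rho^d)$.

Suppose that these neurons already respond when only $j$ signals arrive. There are about $D\rho^j$ such responses. Their mean can be cancelled, but their variance is of order $1/(D\rho^{2d-j})$. This suggests $m=2d-j$.

A deep logistic network can keep a neuron silent until all $d$ signals arrive. A ReLU network cannot do so near the origin, where one large signal imitates several small ones. A tanh network needs biases to produce even functions, and biased neurons respond even when no signal arrives. The main work is to prove that no choice of weights in the earlier layers avoids these obstructions.

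### 1.6 Related literature

Universal approximation without dropout goes back to Cybenko (1989). We use the theorem of Leshno et al. (1993): if $F$ is continuous and not a polynomial, then the functions $F(w\cdot x+b)$ span a dense subspace of $C(X)$. Dropconnect is due to Wan et al. (2013). Universality at a fixed dropout rate was proved for ReLU node-dropout by Foong et al. (2020), and in general by Manita et al. (2022). The alternating sum in Proposition 5 adapts the inclusion–exclusion identity of the latter paper from edges to paths.

The closest quantitative work is Yao (2026), which obtains Sobolev approximation rates for ReLU dropconnect networks. At fixed accuracy, its bounds on the number of edges and neurons range from order $\beta^{-1}$ to order $\beta^{-9}$, and it leaves the optimal dependence on $\beta$ open. Theorem 1 determines this dependence for the number of neurons, at every depth. Since $\gamma<2$ for $L\ge2$, our networks also have $o(\beta^{-4})$ edges. Unlike that paper, we do not optimize the dependence on the accuracy.

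Devlin and Sanders (2025) study the existence of input–output paths as the depth grows at a fixed dropout rate. In our regime the depth is fixed, and connectivity alone does not determine the threshold. Zlokapa et al. (2022) construct networks that tolerate synaptic failures below a constant failure rate. Pham et al. (2026) prove universality for pruned networks, where the weights are chosen after the mask. Here they are chosen before it.

Two classical techniques enter the proofs. Lemma 6 uses an argument for the Radon support theorem found in Strichartz (1982). Lemma 10 uses the characteristic-function method of Esseen (1968), which Yao also applies to the output layer.

### 1.7 Structure of this paper

Section 2 fixes the model. Sections 3 and 4 present the ingredients of Theorems 2 and 3. Sections 5 and 6 discuss the results, and the appendices contain the proofs.

## 2. Specification of dropout neural networks

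### 2.1 Dropconnect

A network has inputs $V_0$, with values $x_1,\dots,x_d$, and hidden layers $V_1,\dots,V_L$. It computes
$$h_v=\sigma\Bigl(b_v+\sum_{u\in V_{\ell-1}}f_{uv}w_{uv}h_u\Bigr)\quad(v\in V_\ell),\qquad \Psi=b+\sum_{v\in V_L}f_vc_vh_v .$$
The filters $f_{uv}$ and $f_v$ are independent Bernoulli($\beta$) variables. Replacing all of them by $\beta$ gives $\overline\Psi$. Weights and biases are arbitrary real numbers and may depend on $\beta$. An edge is *open* if its filter equals one.

We call $V_L$ the *last layer*. We write $\|Y\|_2=\mathbb E[\|Y\|^2]^{1/2}$ for a random function $Y$, and $|z|=\sum_i z_i$ for $z\in\mathbb N_0^k$. Unless indicated otherwise, constants $C,c$ depend only on $d,L,a$.

### 2.2 Paths and the critical scaling

We use the scaling $n=\lceil K\beta^{-\gamma(m)}\rceil$ with $K$ fixed and $\beta\to0$. Then
$$D\rho^m\to\Lambda:=K^{(L-1)m+1},\qquad\rho\to0, \tag{2}$$
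and $D$ grows as a positive power of $n$.

A *path to* $v\in V_L$ starts at an input and passes through one neuron of each hidden layer. Two distinct paths to $v$ *meet* if they share a neuron in layers $1,\dots,L-1$. Distinct paths that do not meet are edge-disjoint.

**Lemma 4.** *Suppose that layers $1,\dots,L-1$ have at most $dn$ neurons each, and that $\rho\le1\le D$. Let $v\in V_L$.*

*(a) The probability that two open paths to $v$ meet is at most $C\rho^2/D$.*

*(b) The expected number of ordered $r$-tuples of distinct open paths to $v$ is at most $C_r(\rho^r+\rho^2/D)$.*

## 3. Universal approximation above the threshold

### 3.1 Channels

A *channel* attached to an input consists of a block of $n$ neurons in each of the layers $1,\dots,L-1$. The input is joined to the whole first block, and consecutive blocks are completely joined. No other edges enter the blocks. A last-layer neuron *reads* the channel if it is joined to the whole final block. For $L=1$, this means that it is joined to the input.

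The *count* of a reading neuron is the number of open paths to it through the channel. Its *saturated count* is the number of open edges it receives from final-block neurons that are reached by an open path. The saturated count is at most the count, and the two agree when the count is at most one.

### 3.2 Key approximation result

Take $k$ disjoint channels attached to distinct inputs. For each $U\subset\{1,\dots,k\}$, take a block $B_U$ of $n$ last-layer neurons that read exactly the channels in $U$. Let $\tilde Z_v\in\mathbb N_0^k$ be the vector of counts of $v$, with zeros outside $U$. Saturated counts may be used throughout instead.

For a map $g$ from $\mathbb N_0^k$ to bounded functions on $X$, define
$$\Delta g(z)=\sum_U(-1)^{k-|U|}g(z\odot\mathbf 1_U),\qquad Y_g=\frac1{D\rho^k}\sum_U(-1)^{k-|U|}\sum_{v\in B_U}f_v\,g(\tilde Z_v).$$
Here $\odot$ is the entrywise product and $\mathbf 1_U$ is the indicator vector of $U$.

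**Proposition 5.** *Assume (2) with $m\ge d$ and $\Lambda\ge2$. Let $1\le k\le d$ and $0\le j\le k$, with $2k-j\le m$. Suppose that $\|g(z)\|\le A(1+|z|)$ for all $z$, and that $g(z)=0$ whenever $|z|<j$. Then*
$$\|Y_g-\Delta g(\mathbf 1)\|_2\le A\bigl(C\Lambda^{-1/2}+o(1)\bigr),$$
*where $o(1)$ does not depend on $g$.*

To use the proposition, let $G$ be a function of the counts of several channels. For a set $I$ of channels, let $g_I$ be the restriction of $G$ to vectors supported in $I$. Inclusion–exclusion gives
$$G(\mathbf 1)=\sum_I\Delta g_I(\mathbf 1). \tag{3}$$
It remains to build universal approximators from neurons with $j$ as large as possible.

**Lemma 6.** *Together with the constants, each of the following families spans a dense subspace of $C(X)$:*

*(a) the functions $(w\cdot x-b)^+$ with $b>(j-1)\|w\|_\infty$, where $j=1+\lfloor a^+d\rfloor$;*

*(b) the functions $\tanh(w\cdot x)$, provided that $a\ge0$.*

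### 3.3 Expectation-replacement

Call $\zeta$ *attainable* if the first conclusion of Theorem 2 holds for it for every $\varepsilon$. Call a pair $(\zeta,\xi)$ attainable if both conclusions hold. Placing networks side by side shows that the attainable functions and the attainable pairs form closed linear subspaces. They contain $1$ and $(1,1)$, respectively.

**Lemma 7.** *For $L\ge2$ and each activation in the table, $(0,\xi)$ is attainable for every $\xi\in C(X)$.*

It therefore suffices to attain a family of functions $\zeta$ with dense span, each paired with some $\xi$ when $L\ge2$. Appendix B.4 does this for each activation.

## 4. Failure of universal approximation below the threshold

Assume (2). Complete every hidden layer to $n$ neurons using zero weights, and give every possible edge a filter. Let $\omega$ collect all filters except the output filters $f_v$. Put $y_v(x,\omega)=c_vh_v(x,\omega)$ for $v\in V_L$.

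### 4.1 Cutting paths

Call $v\in V_L$ *simple* in $\omega$ if there are at most $m$ open paths to $v$ and no two of them meet. To *cut* a path is to close its first edge and at most one further edge. If $v$ is simple, an *$r$-cut of $\omega$ at $v$* is a configuration obtained by cutting at least $r$ of the open paths to $v$.

The central lemma says that a neuron which contributes to a full interaction retains a comparable output after $m-d$ paths have been cut.

**Lemma 8.** *In each case of Theorem 3 there are a finite set $X_0\subset X$ and a signed sum $T$ of at most $2^{d+1}$ point evaluations in $X$, determined by the case and by $d,a$, such that:*

*(i) $T\zeta_*\neq0$, and $T$ annihilates every function that is independent of some coordinate;*

*(ii) if $v$ is simple in $\omega$ and $Ty_v(\cdot,\omega)\ne0$, then some $(m-d)$-cut $\omega'$ of $\omega$ at $v$ satisfies*
$$|Ty_v(\cdot,\omega)|\le C\max_{x\in X_0}|y_v(x,\omega')| .$$

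### 4.2 Cut configurations are more probable

Let $\mathcal G$ be the event that every hidden neuron has at most $2D$ open edges to each adjacent hidden layer. Chernoff's inequality gives $\mathbb P[\mathcal G^c]\le2Lne^{-D/3}\to0$. The event $\mathcal G$ is preserved by closing edges.

**Lemma 9.** *For small $\beta$, fix $v$, $\omega'$ and $0\le r\le m$. The configurations $\omega\in\mathcal G$ in which $v$ is simple, and of which $\omega'$ is an $r$-cut at $v$, have total probability at most $C\rho^r\,\mathbb P[\omega']$.*

### 4.3 Accuracy limits the size of the neurons

Define
$$Q_v(\omega)=\sum_{x\in X_0}\min\{1,y_v(x,\omega)^2\},\qquad Q(\omega)=\beta\sum_{v\in V_L}Q_v(\omega).$$

**Lemma 10.** *If (1) holds with $\beta\le1/2$ and $\varepsilon\le1/34$, then $\mathbb P[Q\le C_1\varepsilon]\ge7/8$, where $C_1=476|X_0|$.*

Lemmas 8 and 9 transfer this bound from typical configurations to the rare informative ones, with a gain of $\rho^{m-d}$. Appendix C.4 deduces Theorem 3.

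## 5. Discussion

Without dropout, the identity $\tanh(t)=2/(1+e^{-2t})-1$ converts a tanh network into a logistic network of the same size. Under dropout, the conversion moves constants between biases, which are not filtered, and edges, which are. Theorem 1 shows that for $L\ge2$ and $d\geq2$ no other conversion can repair this with only a constant-factor increase in width.

Depth reduces the cost of dropout: $\gamma\to1$ as $L\to\infty$ in every case. However, when $m>d$, no fixed depth closes the gap to the logistic function.

### 5.1 Limitations of our results

The dimension and depth are fixed, and the constant in Theorem 2 depends on the targets and the accuracy. The weights can be very large, and nothing is claimed about training.

The model has independent edge filters, unfiltered biases, an affine output and no skip connections. We minimize the number of neurons, and do not claim that our networks minimize the number of nonzero weights. For activations outside the table, we obtain only the general bounds of Theorems 2 and 3.

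## 6. Conclusion

Universal approximation survives a dropout rate that tends to one polynomially in the width. For logistic, ReLU and tanh networks of any fixed depth, we found the exact condition. From two hidden layers on, requiring accuracy under expectation-replacement as well does not change it.

## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 4

The expected number of open $r$-tuples in which no two paths meet is at most $(C\rho)^r$, because these paths are edge-disjoint.

Now condition on a union $H$ of at most $r$ paths to $v$ being open. There are at most $C_rn^t$ paths to $v$ with exactly $t$ hidden neurons outside $H$. If $t\ge1$, such a path has at least $t+1$ edges outside $H$: the edges entering its new neurons, and the edge leaving the last of them. The expected number of open ones is thus at most $C_r\beta D^t\le C_r$. For $t=0$ it is trivially at most $C_r$.

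If $H$ is a single path and the second path meets it, then $t\le L-2$. The second path has at least $t+1$ new edges even when $t=0$, because it differs from $H$. The expected number of open meeting pairs is therefore at most
$$C\rho\cdot\beta D^{L-2}=C\rho^2/D.$$
This proves (a). Each further path multiplies the bound by at most $C_r$, which proves (b). ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 5

We may take $A=1$. Let $\mathcal C$ be generated by the filters of the edges entering the channel blocks.

*Channel sizes.* Let $S_i$ be the number of open paths from the input to the final block of channel $i$, with $S_i=1$ if $L=1$. Put $M_i=S_i/D^{L-1}$, so that $\mathbb EM_i=1$.

Given a union of at most $r$ such open paths, a path with $t$ new neurons has at least $t$ new edges. The conditional expectation of $S_i$ is therefore at most $D^{L-1}+C_rD^{L-2}$. Hence
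$$\mathbb EM_i^r\le(1+C_r/D)^r . \tag{4}$$
The $M_i$ are independent. It follows that $\prod_iM_i\to1$ in $L^2$, and that this product has bounded moments of every order.

*Conditional mean.* Let $Z$ be the count vector of a neuron reading all $k$ channels, and let $\tilde Z$ be the version used in $Y_g$. Then
$$\mathbb E[Y_g\mid\mathcal C]=\rho^{-k}\,\mathbb E[\Delta g(\tilde Z)\mid\mathcal C].$$
Since $\Delta g(z)=0$ whenever some $z_i=0$,
$$\Bigl\|\Delta g(\tilde Z)-\Delta g(\mathbf 1)\prod_iZ_i\Bigr\|\le C\,1_{\{Z\neq\mathbf 1\}}\prod_iZ_i .$$
The $Z_i$ are independent, also conditionally on $\mathcal C$, and $\mathbb E[Z_i\mid\mathcal C]=\rho M_i$. Thus
$$\bigl\|\mathbb E[Y_g\mid\mathcal C]-\Delta g(\mathbf 1)\bigr\|\le C\Bigl|\prod_iM_i-1\Bigr|+CW,\qquad W=\rho^{-k}\,\mathbb E\Bigl[1_{\{Z\ne\mathbf 1\}}\prod_iZ_i\Bigm|\mathcal C\Bigr].$$
By Lemma 4(b),
$$\mathbb EW\le\rho^{-1}\sum_i\mathbb E[Z_i(Z_i-1)]\le C\rho.$$
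Also $0\le W\le\prod_iM_i$, so $\mathbb EW^2\le(\mathbb EW\,\mathbb EW^3)^{1/2}\to0$. The conditional mean therefore converges to $\Delta g(\mathbf 1)$ in $\|\cdot\|_2$, uniformly in $g$.

*Fluctuation.* Let $\nu_{U,z}$ be the number of $v\in B_U$ with $f_v=1$ and $\tilde Z_v=z$. Given $\mathcal C$, this number is binomial. Its expected conditional variance is at most $D\,p_{U,z}$, where $p_{U,z}=\mathbb P[\tilde Z_v=z]$ for $v\in B_U$.

Use the triangle inequality, then Cauchy–Schwarz with $\sum_z(1+|z|)^{-k-1}<\infty$:
$$\bigl\|Y_g-\mathbb E[Y_g\mid\mathcal C]\bigr\|_2\le\frac{\sqrt D}{D\rho^k}\sum_U\sum_{|z|\ge j}(1+|z|)\sqrt{p_{U,z}}\le\frac{C\sqrt D}{D\rho^k}\,\mathbb E\bigl[(1+|Z|)^{k+3}1_{\{|Z|\ge j\}}\bigr]^{1/2}.$$
The last expectation is at most a constant times the sum of the factorial moments of $|Z|$ of orders $j,\dots,j+k+3$. By Lemma 4(b) it is at most $C(\rho^j+\rho^2/D)$. For small $\beta$ we have $1/D\le\rho^m\le\rho^j$, so this is at most $C\rho^j$.

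The fluctuation is therefore at most $C(D\rho^{2k-j})^{-1/2}\le C(D\rho^m)^{-1/2}$. ∎

### B.2 Proof of Lemma 6

(a) Suppose first that $j=1$. The closed span contains $(w\cdot x)^+$, and hence all affine functions. The identity $t^+=t+(-t)^+$ then gives all ReLU ridge functions, and the theorem of Leshno et al. applies.

For $j\ge2$, let a finite signed measure $\mu$ on $X$ annihilate the family and the constants. Let $\psi$ be smooth and zero on $(-\infty,j-1+\eta]$, where $\eta>0$. Since $\psi(t)=\int\psi''(b)(t-b)^+\,db$, we have $\int\psi(w\cdot x)\,d\mu=0$ for all $w$ near $\mathbf 1$. Differentiating at $w=\mathbf 1$ gives
$$\int x^\alpha\,\psi^{(|\alpha|)}(x_1+\dots+x_d)\,d\mu=0$$
for every multi-index $\alpha$.

Every smooth $\chi$ that vanishes on the same half-line is the $|\alpha|$-th derivative of such a $\psi$. Thus $\chi(\sum_ix_i)\,\mu$ annihilates all polynomials and is zero. It follows that $\mu$ is carried by $\{x\in X:\sum_ix_i\le j-1\}$. As $j-1\le ad$, this set has at most one point. Since $\mu$ annihilates constants, $\mu=0$, and the Hahn–Banach theorem gives density.

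(b) All odd Taylor coefficients of tanh are nonzero. Expanding at $w=0$ shows that an annihilating measure annihilates all odd polynomials. It is therefore invariant under $x\mapsto-x$, and so is carried by $X\cap(-X)\subset\{0\}$. It annihilates constants, so it vanishes. ∎

### B.3 Proof of Lemma 7

The function $F(t)=\sigma(1-\sigma^{\circ(L-1)}(t))-\sigma(1)$ is continuous, bounded and nonconstant, and so is not a polynomial. It suffices to treat $\xi(x)=F(w\cdot x+b)$.

Use one neuron in each of the first $L-1$ layers to compute $\sigma^{\circ(L-1)}(w\cdot x+b)$, and divide their incoming weights by $\beta$. Join the last of these to $n=\lceil\beta^{-\gamma(m)}\rceil$ last-layer neurons, each with incoming weight $-1/\beta$, bias $1$ and output weight $1/D$. Take the output bias to be $-\sigma(1)$. Then $\overline\Psi=\xi$.

In the random mode, each last-layer neuron has absolute value at most one. It equals $\sigma(1)$ when its incoming filter $e_v$ is zero. Hence
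$$\|\Psi\|\le\Bigl|\frac1D\sum_vf_v-1\Bigr|+\frac2D\sum_vf_ve_v .$$
The right-hand side tends to zero in $L^2$, because $D\to\infty$ and $\beta\to0$. ∎

### B.4 Proof of Theorem 2

Each construction below uses a number of blocks that does not depend on $\beta$. Its width is therefore $O(\beta^{-\gamma(m)})$. We take $\Lambda$ large and then $\beta$ small. The parameters $\tau$ and $\lambda$ are chosen last, with $n$ fixed.

**ReLU.** Let $j$ and $(w\cdot x-b)^+$ be as in Lemma 6(a), so that $m=2d-j$.

For $L\ge2$, attach two channels to each input. Their first weights are $+1$ and $-1$, their later weights are $1$, and their biases are zero. They carry the functions $\phi_\kappa(x)=(\pm x_i)^+$: a neuron with reading weight $w_\kappa$ and count $z_\kappa$ receives exactly $w_\kappa z_\kappa\phi_\kappa(x)$. Take $w_\kappa=\pm w_i$. For $L=1$, use the $d$ inputs themselves, with $\phi_i=x_i$.

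In both cases put
$$G(z)=\Bigl(\sum_\kappa w_\kappa z_\kappa\phi_\kappa-b\Bigr)^+ .$$
Then $G(\mathbf 1)=(w\cdot x-b)^+$. Since $|\phi_\kappa|\le1$, we have $G(z)=0$ for $|z|<j$.

In (3), the terms with $|I|<j$ vanish. So do the terms containing both channels of one input, because at each $x$ one of these channels carries zero. Each remaining term has $j\le|I|\le d$. For it, $Y_{g_I}$ is the output of a network, and Proposition 5 applies.

Under expectation-replacement, each count is replaced by $\rho$. As $b>0$, all last-layer neurons then vanish for small $\beta$. Thus $((w\cdot x-b)^+,0)$ is attainable.

**Tanh and activations with a simple zero.** Let $\sigma(b_0)=0$ and $\sigma'(b_0)\ne0$. Attach one channel to each input. Give its neurons bias $b_0$, first weight $\tau$ and later weights $1/\sigma'(b_0)$. Use the reading weight $w_i/(\tau\sigma'(b_0))$. For $L=1$, use simply $w_i$.

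By induction over the layers, the signal received with count $z_i$ tends to $w_iz_ix_i$ as $\tau\to0$. The convergence is uniform in $x$ and in the filters. Under expectation-replacement the limit is $w_i\rho x_i$.

Apply (3) to $G(z)=\sigma(b+\sum_iw_iz_ix_i)$, placing the term $I=\emptyset$ in the output bias. Proposition 5 with $j=0$ and $m=2d$ shows that $\sigma(w\cdot x+b)$ is attainable, and these functions have dense span. For tanh with $a\ge0$, Lemma 6(b) lets us take $b=0$. Then $j=1$ and $m=2d-1$ suffice.

For tanh, the expectation-replacement output of the term $I$ is, up to an error that vanishes with $\tau$,
$$\rho^{-|I|}\Delta g_I(\rho\mathbf 1).$$
As $\beta\to0$, this converges uniformly to $\tanh^{(|I|)}(b)\prod_{i\in I}w_ix_i$, whatever the value of $\Lambda$. Each of our generators thus belongs to an attainable pair.

**Logistic, $L\ge2$.** Polynomials are dense. After relabelling coordinates, it therefore suffices to treat
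$$\zeta(x)=\prod_{i=1}^k\bigl((s_ix_i)^+\bigr)^{r_i},\qquad s_i=\pm1,\quad r_i\ge1,\quad 1\le k\le d.$$
Fix $N$ and put $t_{i,\ell}=(\ell/N)^{1/r_i}$ for $1\le\ell\le N$. Within $k/N$, the function $\zeta$ is the average over $l\in\{1,\dots,N\}^k$ of
$$\prod_i\phi_{i,l_i},\qquad \phi_{i,\ell}(x)=1_{\{s_ix_i>t_{i,\ell}\}}.$$
Let $g_l(z)$ be the indicator of $\sum_iz_i\phi_{i,l_i}\ge k$. Then $\Delta g_l(\mathbf 1)=\prod_i\phi_{i,l_i}$. Proposition 5, with saturated counts and $j=k$, shows that the average of the $Y_{g_l}$ is within $k/N+C\Lambda^{-1/2}+o(1)$ of $\zeta$.

We implement $Y_{g_l}$ with its own channels and the following preactivations, where the sums run over open incoming edges:

- $\lambda(fs_ix_i-t_{i,l_i})$ in the first block of channel $i$, with $f$ the input filter;
- $\lambda(\sum h_u-\frac12)$ in later channel blocks;
- $\lambda(\sum h_u-k+\frac12)$ in the last layer.

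Let $\eta>0$ be less than half the smallest gap between the thresholds of any one coordinate. As $\lambda\to\infty$, the following limits hold uniformly, by induction over the layers.

1. Channel neurons not reached by an open path tend to zero. Hence a last-layer neuron tends to zero if $|\tilde Z_v|<k$.
2. If $|s_ix_i-t_{i,l_i}|\ge\eta$ for all $i$, the reached channel neurons tend to $\phi_{i,l_i}(x)$. The last-layer neurons then tend to $g_l(\tilde Z_v)(x)$.

At all other points $x$, the implementation differs from $Y_{g_l}$ by at most
$$R_l=\frac1{D\rho^k}\sum_U\sum_{v\in B_U}f_v1_{\{|\tilde Z_v|\ge k\}},$$
up to an error that vanishes as $\lambda\to\infty$.

Given $\mathcal C$, the variable $|\tilde Z_v|$ is binomial with at most $\sum_iS_i$ trials and success probability $\beta$. Thus $\mathbb E[R_l\mid\mathcal C]\le2^k(\sum_iM_i)^k$. Since $D\rho^k\ge1$, the conditional variance of $R_l$ is at most its conditional mean. By (4), $\mathbb ER_l^2\le C$.

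For given $x$ and $i$, at most one threshold lies within $\eta$ of $s_ix_i$. The total implementation error is therefore bounded, in the limit, by
$$\sum_i\max_\ell\,N^{-k}\sum_{l:\,l_i=\ell}R_l .$$
Bounding each maximum by the square root of the sum of squares shows that this has $L^2$ norm at most $C/\sqrt N$.

Under expectation-replacement with $\beta<\min t_{i,\ell}$, all neurons tend to zero as $\lambda\to\infty$. Since $N$ was arbitrary, $(\zeta,0)$ is attainable.

**Logistic, $L=1$.** Take $j,w,b$ as in Lemma 6(a), and let $G^\lambda(z)=\sigma(\lambda(\sum_iw_iz_ix_i-b))$. For $|z|<j$, this tends uniformly to zero as $\lambda\to\infty$. Apply (3) and Proposition 5, with $A=1$, to $G^\lambda(z)1_{\{|z|\ge j\}}$. For each small $\beta$ and all sufficiently large $\lambda$, we obtain a network within $C\Lambda^{-1/2}+o(1)$ of $\sigma(\lambda(w\cdot x-b))$.

On a bounded range of $t$, the function $(t-b)^+$ is within $2/N$ of
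$$\frac1N\sum_{\ell=1}^{\ell_0}\sigma\bigl(\lambda(t-b-\ell/N)\bigr)$$
for some $\ell_0=O(N)$ and all large $\lambda$. Every function in Lemma 6(a) is thus attainable.

Together with Section 3.3, these cases prove the theorem. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Lemma 8

A *chain* with $\ell$ edges is a function
$$\phi(t)=w_\ell\,\sigma\bigl(b_{\ell-1}+w_{\ell-1}\sigma(\cdots\sigma(b_1+w_1t))\bigr),$$
with $\phi(t)=w_1t$ when $\ell=1$. Let $\phi^{(i)}$ be the constant obtained by setting $w_i=0$. Thus $\phi^{(1)}=\phi(0)$ and $\phi^{(\ell)}=0$.

Let $v$ be simple, with $k\le m$ open paths, starting at inputs $i_1,\dots,i_k$. Consider an open edge that enters $v$ or a neuron on these paths, but belongs to none of the paths. Its source is neither an input nor reachable from one, since otherwise there would be a further open path to $v$. The value of this source depends neither on $x$ nor on the filters along the paths. Absorbing such values into the biases gives
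$$h_v(x,\omega)=\sigma\Bigl(b+\sum_{s=1}^k\phi_s(x_{i_s})\Bigr),$$
where each $\phi_s$ is a chain with $L$ edges. Cutting path $s$ at its first and $i$-th edges replaces $\phi_s$ by $\phi_s^{(i)}$.

For $u<u'$, let $T_{u,u'}$ be the mixed difference over the corners of $[u,u']^d$. Property (i) is immediate for each choice of $T$ below. It implies $k\ge d$ whenever $Ty_v\ne0$. The factor $c_v$ cancels in (ii), so we work with $h_v$.

**Arbitrary activation, $m=d$.** Take $T=T_{a^+,1}$, let $X_0$ be the set of corners, and take $\omega'=\omega$.

**ReLU, or logistic with $L=1$.** Put $j=1+\lfloor a^+d\rfloor$ and $\theta=j/d\in(a^+,1]$. Take $T=T_{a^+,\theta}$ and $X_0=\{\mathbf 1\}$.

For a chain, put $\phi^*=\max_i\phi^{(i)}$. We claim that
$$\phi(t)\le\phi^*+t\,(\phi(1)-\phi^*)^+\qquad(0\le t\le1). \tag{5}$$
Suppose that $\phi(t)>\phi^*$, as otherwise there is nothing to prove. The chain is monotone and $\phi(0)\le\phi^*$. The set of points of $[0,1]$ where $\phi>\phi^*$ is therefore an interval $(u_0,1]$, with $\phi(u_0)=\phi^*$.

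On this interval no ReLU of the chain outputs zero, for otherwise $\phi$ would equal one of the $\phi^{(i)}$ there. So $\phi$ is affine on $[u_0,1]$, and
$$\phi(t)-\phi^*=\frac{t-u_0}{1-u_0}\,(\phi(1)-\phi^*)\le t\,(\phi(1)-\phi^*).$$
This proves (5).

Put $e_s=(\phi_s(1)-\phi_s^*)^+$. Let $J$ index the $\lceil\theta k\rceil$ largest $e_s$, omitting those equal to zero. Cut every path $s\notin J$ so that $\phi_s$ becomes $\phi_s^*$. The number of cut paths is at least
$$\lfloor(1-\theta)k\rfloor\ge d-j=m-d.$$
For $x\in[a^+,\theta]^d$, inequality (5) gives
$$b+\sum_s\phi_s(x_{i_s})\le b+\sum_s\phi_s^*+\theta\sum_se_s\le b+\sum_s\phi_s^*+\sum_{s\in J}e_s .$$
The right-hand side is the preactivation of $v$ at $(\mathbf 1,\omega')$. Since $\sigma$ is nonnegative and nondecreasing, $0\le h_v(x,\omega)\le h_v(\mathbf 1,\omega')$. This proves (ii).

**Tanh, $a\ge0$.** Take $T=T_{a,1}$ and let $X_0$ be the set of corners. At a corner $x$, let $z_0$ be the preactivation when all paths are cut at their first edges. Let $z_s$ be the preactivation when all paths but the $s$-th are cut in this way.

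The original preactivation is $z_0+\sum_s(z_s-z_0)$. Its absolute value is at most $(2k-1)\max_{0\le s\le k}|z_s|$. Concavity of tanh on $[0,\infty)$ gives
$$|h_v(x,\omega)|\le(2k-1)\max_{0\le s\le k}|\tanh z_s|.$$
Each configuration on the right has at least $d-1=m-d$ cut paths. Choosing the largest term over all corners proves (ii).

**Tanh, $a<0$.** Take $Th=T_{0,|a|}[h(x)+h(-x)]$ and $X_0=\{\mathbf 1\}$. We show that every tanh chain with $\ell$ edges satisfies
$$|\phi(t)+\phi(-t)|\le C_\ell\max_i|\phi^{(i)}| . \tag{6}$$
For $\ell=1$ the left-hand side is zero.

Suppose that chains $\phi_1,\dots,\phi_k$ with $\ell$ edges satisfy (6). Put
$$H(t_1,\dots,t_k)=\tanh\Bigl(b+\sum_s\phi_s(t_s)\Bigr),\qquad\mu=\max_{\ell_1,\dots,\ell_k}\Bigl|b+\sum_s\phi_s^{(\ell_s)}\Bigr| .$$
Cutting all chains at their last edges gives $|b|\le\mu$. Varying one cut then gives $|\phi_s^{(i)}|\le2\mu$ for all $s,i$. Since tanh is odd, bounded by one and $1$-Lipschitz,
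$$|H(t)+H(-t)|\le\min\{2,(2+2kC_\ell)\mu\}\le C\tanh\mu . \tag{7}$$
Taking $k=1$ and multiplying by the next weight proves (6) for $\ell+1$.

Finally, apply (7) to $v$. The number $\tanh\mu$ equals $|h_v(\mathbf 1,\omega')|$ for a configuration in which all $k\ge d=m-d$ paths are cut. This proves (ii). ∎

### C.2 Proof of Lemma 9

The configuration $\omega$ is determined by $\omega'$ and the list of cut paths. Each reopened edge multiplies the probability by $\beta/(1-\beta)\le2\beta$. The paths are edge-disjoint, so all edges of a cut path, other than the one or two closed by its own cut, are open in $\omega'$. Moreover, $\omega'\in\mathcal G$.

Count the candidates by walking backwards from $v$. There are at most $d(2D)^{L-1}$ paths with only the first edge closed. For $L\ge2$, there are at most $Ldn(2D)^{L-2}$ paths with one further edge closed. The sum of the probability factors over all candidates is thus at most
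$$2\beta\,d(2D)^{L-1}+4\beta^2Ldn(2D)^{L-2}\le C\rho .$$
Between $r$ and $m$ paths are cut. The total probability is at most $\mathbb P[\omega']\sum_{i=r}^m(C\rho)^i$, which gives the claim. ∎

### C.3 Proof of Lemma 10

By Markov's inequality, with probability at least $7/8$ we have $\mathbb P[\|\Psi-\zeta\|>\varepsilon\mid\omega]\le8\varepsilon$. Fix such an $\omega$, a point $x\in X_0$ and $t\in[0,1]$. Then $|\mathbb E[e^{it\Psi(x)}\mid\omega]|\ge1-17\varepsilon$.

On the other hand, the output filters are independent, so
$$\bigl|\mathbb E[e^{it\Psi(x)}\mid\omega]\bigr|^2=\prod_v\bigl(1-2\beta(1-\beta)(1-\cos ty_v)\bigr)\le\exp\Bigl(-\beta\sum_v(1-\cos ty_v)\Bigr).$$
Hence $\beta\sum_v(1-\cos ty_v)\le68\varepsilon$. Integrate over $t\in[0,1]$, use $1-(\sin y)/y\ge\frac17\min\{1,y^2\}$, and sum over $X_0$. ∎

### C.4 Proof of Theorem 3

Let $\mathcal A=\mathcal G\cap\{Q\le C_1\varepsilon\}$. Let $V^*(\omega)$ be the set of simple last-layer neurons with $Ty_v\ne0$, and put
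$$\Sigma=\sum_{v\in V^*}f_v\min\{1,|Ty_v|\}.$$
We bound $\mathbb E[1_{\mathcal A}\Sigma]$ from both sides.

*Lower bound.* By Lemma 4 and (2), the expected number of nonsimple neurons with an open output edge is at most $C(\rho^2+D\rho^{m+1})\to0$. Take $\varepsilon_0$ small enough. By Lemma 10, for small $\beta$ the following hold together with probability at least $1/2$: the event $\mathcal A$ occurs, there is no such neuron, and $\|\Psi-\zeta_*\|\le\varepsilon$.

On this event,
$$\Bigl|\sum_{v\in V^*}f_vTy_v\Bigr|=|T\Psi|\ge|T\zeta_*|-2^{d+1}\varepsilon\ge\tfrac12|T\zeta_*| .$$
Thus $\Sigma\ge\min\{1,|T\zeta_*|/2\}$ there, and
$$\mathbb E[1_{\mathcal A}\Sigma]\ge c. \tag{8}$$

*Upper bound.* A neuron in $V^*$ has edge-disjoint open paths from all $d$ inputs. Hence
$$\beta\,\mathbb E|V^*|\le D\rho^d . \tag{9}$$

For $\omega\in\mathcal A$ and $v\in V^*(\omega)$, choose $\omega'$ by Lemma 8. Then $\min\{1,|Ty_v(\cdot,\omega)|^2\}\le CQ_v(\omega')$.

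Passing from $\omega$ to $\omega'$ closes at most $2m$ edges. As $\omega\in\mathcal G$, this changes the values of at most $2m(2D)^{L-1}$ last-layer neurons. Each of them changes $Q$ by at most $\beta|X_0|$. Therefore
$$Q(\omega')\le C_1\varepsilon+C\rho.$$
Group the configurations $\omega$ according to $\omega'$, and apply Lemma 9 with $r=m-d$:
$$\mathbb E\Bigl[1_{\mathcal A}\,\beta\sum_{v\in V^*}\min\{1,|Ty_v|^2\}\Bigr]\le C\rho^{m-d}\sum_{\omega':\,Q(\omega')\le C_1\varepsilon+C\rho}\mathbb P[\omega']\,Q(\omega')\le C\rho^{m-d}(\varepsilon+\rho). \tag{10}$$

The output filters are independent of $\omega$. Cauchy–Schwarz, (9) and (10) therefore give
$$\mathbb E[1_{\mathcal A}\Sigma]^2\le D\rho^d\cdot C\rho^{m-d}(\varepsilon+\rho)=C\,D\rho^m(\varepsilon+\rho).$$
Combine this with (8) and let $\beta\to0$. By (2), we obtain $K^{(L-1)m+1}\varepsilon\ge c$. ∎
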